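# A Short Proof of Consistency for Joint Structure Estimation in Binary Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorems of Guo, Levina, Michailidis and Zhu on parameter estimation and edge selection by joint $\ell_1$-penalized pseudo-likelihood in the Ising model. The proof minimizes the criterion over a small $\ell_1$ ball and perturbs the minimizer in two directions. One direction rules out false edges, and the other bounds the error. The only tools are convexity and Hoeffding's inequality. The argument also removes the upper eigenvalue assumption and lowers the required sample size from order $q^3\log p$ to order $q^2\log p$, for a network with $p$ nodes and $q$ edges.

KEY WORDS: Incoherence, Ising model, Lasso, Model selection, Pseudo-likelihood, Self-concordance.

## 1 Introduction

A Markov network records the conditional dependencies among random variables as the edges of a graph. For binary variables the likelihood is intractable, so the graph is often estimated from the conditional distributions of single nodes. Ravikumar et al. (2010) analyzed one $\ell_1$-penalized logistic regression per node. Guo et al. (2010) merged these regressions into a single symmetric criterion, called JOSE, and proved consistency for both the parameters and the edges. Xue et al. (2012) obtained a related result for $\pm1$ variables, also with a sample size cubic in the number of edges.

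These analyses follow the primal-dual witness scheme (Wainwright, 2009). One solves the problem restricted to the true support, bounds the error of that solution through a local curvature estimate, and verifies the optimality conditions of the full problem. The verification uses the inverse of a block of the sample Hessian, so the assumptions must also be transferred from the population to the sample. In Guo et al. (2010) this takes six propositions and five lemmas. The most economical treatments of such losses that we know are those of Bach (2010), Lee et al. (2015) and Li et al. (2015). Their general theorems assume incoherence of the sample Hessian, and so they leave the transfer to be done.

The proof given here dispenses with the witness, the local curvature estimate and the transfer, and it inverts no random matrix. It rests on two known ideas. The first is that, for the logistic loss, the linearization error of the gradient is bounded by that of the loss itself (Bach, 2014, Appendix B; Bach and Moulines, 2013). We use a coordinatewise form of this inequality. The second is the projection argument by which van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) exclude false positives for the noiseless linear lasso. We also use two standard devices: localization by convexity, as in Rothman et al. (2008), and expansion about a population Hessian, as in Ravikumar et al. (2011).

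Our contribution is the way these ideas are joined. The projection direction decreases both the penalty and the $\ell_1$ distance to the true parameter. It can therefore be used inside an $\ell_1$ ball, before anything is known about the estimation error. Inside that ball, Bach's inequality makes the gradient at the minimizer nearly linear in the error, with the population Hessian as its matrix.

Section 2 defines the estimator, and Section 3 states the theorems. Section 4 gives an example concerning the constant in the theorems; it plays no part in the proofs, which are in the two appendices.

## 2 Problem Setup

Let $p\ge2$. We observe $n$ independent vectors $(x_{i,1},\dots,x_{i,p})\in\{0,1\}^p$ with mass function proportional to $\exp(\sum_{j<k}\theta^0_{j,k}x_jx_k)$. This is the model without main effects, for which Guo et al. (2010) state their theorems. Parameter vectors are indexed by the $N=p(p-1)/2$ unordered pairs of nodes.

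Put $\psi(t)=\log(1+e^t)$, and define $z_{i,j}\in\{0,1\}^N$ by $z_{i,j}^{\mathsf T}\theta=\sum_{k\ne j}\theta_{j,k}x_{i,k}$. Given the other coordinates, $x_{i,j}$ has mean $\psi'(z_{i,j}^{\mathsf T}\theta^0)$. A JOSE estimator $\hat\theta$ is any minimizer of

$$
F(\theta)=L(\theta)+\lambda\|\theta\|_1,\qquad
L(\theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^p\Big\{\psi(z_{i,j}^{\mathsf T}\theta)-x_{i,j}\,z_{i,j}^{\mathsf T}\theta\Big\}. \tag{1}
$$

The factor $1/n$ is the normalization used in the proofs of Guo et al. (2010). Since $L$ is convex and nonnegative, minimizers exist for every $\lambda>0$.

## 3 Theoretical Properties

Write

$$
W=\nabla L(\theta^0),\qquad H=\nabla^2L(\theta^0)=\frac1n\sum_{i,j}\psi''(z_{i,j}^{\mathsf T}\theta^0)\,z_{i,j}z_{i,j}^{\mathsf T},\qquad Q=\mathrm EH .
$$

The matrix $Q$ is positive semidefinite. Let $S$ be the support of $\theta^0$, let $q=|S|$, and let $\theta^0_{\min}=\min_{e\in S}|\theta^0_e|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We impose two conditions.

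**(A) Dependency:** The smallest eigenvalue of $Q_{S,S}$ is at least $\tau_{\min}>0$.

**(B) Incoherence:** $\|Q_{S^c,S}Q_{S,S}^{-1}\|_\infty\le1-\tau$, where $0<\tau<1$.

**Theorem 1** *(Parameter estimation). Assume (A) and (B). Let $\lambda=C_\lambda\sqrt{(\log p)/n}$ with $C_\lambda>16(2-\tau)/\tau$, and let $n>(4/C)q^3\log p$ for a constant $C>0$. There is a constant*

$$
M>M_0:=\frac{2C_\lambda}{\tau_{\min}}\Big(1+\frac{\tau}{8-4\tau}\Big),
$$

*depending only on $C,C_\lambda,\tau,\tau_{\min}$, such that with probability at least $1-1/p$ every minimizer of (1) satisfies*

$$
\|\hat\theta-\theta^0\|_2\le M\sqrt{\frac{q\log p}{n}} .
$$

**Theorem 2** *(Structure estimation). If in addition $\theta^0_{\min}\ge2M\sqrt{q(\log p)/n}$, then on the same event every minimizer of (1) has support exactly $S$.*

These are Theorems 1 and 2 of Guo et al. (2010), whose asymptotics have $p\to\infty$. We have made the probability explicit and dropped two hypotheses: the upper bound on $C$, and the upper eigenvalue bound in their condition (A).

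The proof gives more whenever

$$
q\lambda<\tau\tau_{\min}/9. \tag{2}
$$

*Under (2), both theorems hold for every $M\ge 3C_\lambda/(2\tau_{\min})$, hence for every $M>M_0$. The minimizer is then unique, and the cubic condition on $n$ is not needed.* Condition (2) says that $n>\{9C_\lambda/(\tau\tau_{\min})\}^2q^2\log p$.

The argument of Guo et al. (2010) uses $q\lambda\to0$, so (2) covers every case that it treats. The cubic condition implies $q\lambda\to0$ if $q\to\infty$ or $(\log p)/n\to0$. However, it also allows bounded $q$ with $n$ of order $\log p$. We cover that case by a crude bound and a larger $M$, which the next section shows to be necessary.

## 4 An Example

We show that, without (2), Theorem 2 can fail for $M=3C_\lambda/\tau_{\min}>M_0$. Thus "some $M>M_0$" cannot in general be replaced by "every $M>M_0$".

Take three edges, with $\theta^0_{1,2}=\theta^0_{1,3}=a=\log(3/2)$ and $\theta^0_{4,5}=b$. Then $\mathrm EX_1=25/41$ and $\mathrm EX_2=23/41$. We parametrize $b$ by

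$$
m=\mathrm EX_4=\frac{1+e^b}{3+e^b}\in[0.9,m^*),\qquad m^*=\frac{151}{112}\cdot\frac{57}{82}\approx0.937 .
$$

In columns $(1,2)$ and $(1,3)$, and in units of $6/2665$, the rows $(1,2)$, $(2,3)$, $(1,k)$ and $(2,k)$ of $Q$, for $k\ge4$, are

$$
(121,30),\qquad(39,39),\qquad(56,56)\,\mathrm EX_k,\qquad(65,0)\,\mathrm EX_k .
$$

In column $(4,5)$ the diagonal entry is $2m\psi''(b)$, and row $(j,4)$ has entry $m\psi''(b)\,\mathrm EX_j$ for $j\ne4,5$. All other entries in these columns vanish or follow by symmetry. So (A) holds with $\tau_{\min}$ independent of $m$ and $p$. The absolute row sums in (B) are $\frac{112}{151}m+\frac{25}{82}$, or $\frac57m+\frac{23}{82}$, or at most $\frac{78}{151}$. So (B) holds with $\tau=\frac{112}{151}(m^*-m)$.

Let $\bar\theta$ be supported on $S$ with entries $a-s,\ a-s,\ b-t$. Put $A=\psi'(a)-\psi'(a-s)$ and $B=\psi'(2a)-\psi'(2a-2s)$. The vector $g=-\mathrm E\nabla L(\bar\theta)$ satisfies

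$$
g_{1,2}=g_{1,3}=\frac{35A+13B}{41},\qquad g_{4,5}=2m\{\psi'(b)-\psi'(b-t)\},\qquad g_{1,4}=mR\,g_{1,2}+\frac{25}{82}\,g_{4,5},
$$

where $R=(20A+13B)/(35A+13B)$. Since $A=\frac6{25}s\{1+\frac1{10}s+O(s^2)\}$ and $B=\frac{72}{169}s\{1+\frac5{13}s+O(s^2)\}$, we have $R>112/151$ for small $s>0$.

Set $\bar\lambda=g_{1,2}$, and choose $t$ so that $g_{4,5}=\bar\lambda$. Fix $s>0$ so small that $R>112/151$, $6\sqrt3\,\bar\lambda<a\tau_{\min}$, and $\bar\theta_S>0$ for all $m$ in the range. Then fix $m$ so close to $m^*$ that $g_{1,4}=(mR+25/82)\bar\lambda>\bar\lambda$. Given $C$, take $C_\lambda$ large and $n=\lceil C_\lambda^2\bar\lambda^{-2}\log p\rceil$. The hypotheses of Theorem 2 now hold with $M=3C_\lambda/\tau_{\min}$, and $\lambda\to\bar\lambda$ as $p\to\infty$.

On vectors supported on $S$, both $F-F(0)$ and $\partial_{1,4}L$ involve only five variables, and they converge locally uniformly in probability. The limit of $F-F(0)$ is strictly convex and is minimized at $\bar\theta$. Hence the minimizer of $F$ on this subspace tends to $\bar\theta$, and with probability tending to one it has $|\partial_{1,4}L|>\lambda$. In that event it is not a global minimizer, so every $\hat\theta$ has a false edge.

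## References

Bach, F. (2010), "Self-concordant analysis for logistic regression," *Electronic Journal of Statistics*, 4, 384–414.

— (2014), "Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression," *Journal of Machine Learning Research*, 15, 595–627.

Bach, F. and Moulines, E. (2013), "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," arXiv:1306.2119.

Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2010), "Joint structure estimation for categorical Markov networks," manuscript, Department of Statistics, University of Michigan.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Lee, J., Sun, Y., and Taylor, J. (2015), "On model selection consistency of regularized M-estimators," *Electronic Journal of Statistics*, 9, 608–642.

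Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. (2015), "Sparsistency of $\ell_1$-regularized M-estimators," in *Proceedings of AISTATS*; arXiv:1410.7605.

Ravikumar, P., Wainwright, M., and Lafferty, J. (2010), "High-dimensional Ising model selection using $\ell_1$-regularized logistic regression," *Annals of Statistics*, 38, 1287–1319.

Ravikumar, P., Wainwright, M., Raskutti, G., and Yu, B. (2011), "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electronic Journal of Statistics*, 5, 935–980.

Rothman, A., Bickel, P., Levina, E., and Zhu, J. (2008), "Sparse permutation invariant covariance estimation," *Electronic Journal of Statistics*, 2, 494–515.

van de Geer, S. and Bühlmann, P. (2009), "On the conditions used to prove oracle results for the Lasso," *Electronic Journal of Statistics*, 3, 1360–1392.

Wainwright, M. (2009), "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

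Xue, L., Zou, H., and Cai, T. (2012), "Nonconcave penalized composite conditional likelihood estimation of sparse Ising models," *Annals of Statistics*, 40, 1403–1429.

## Appendix I: Main Propositions and Proofs of Theorems

Put $\epsilon=\tau\lambda/4$. Let $\mathcal E$ be the event that every entry of $W$ and of $H-Q$ is at most $\epsilon$ in absolute value. Proposition 1 is the only probabilistic step. Proposition 2 is the main step, and Proposition 3 is needed only when (2) fails.

**Proposition 1** *(Concentration). If $\lambda\ge(16/\tau)\sqrt{(\log p)/n}$, then $\mathrm P(\mathcal E)\ge1-1/p$.*

**Proposition 2** *(Support and error). Assume (A), (B) and (2). On $\mathcal E$, the minimizer of $F$ is unique and satisfies*

$$
\hat\theta_{S^c}=0,\qquad\|\hat\theta-\theta^0\|_2\le\frac{3\lambda\sqrt q}{2\tau_{\min}} .
$$

**Proposition 3** *(Crude bound). Assume (A). On $\mathcal E$, every minimizer of $F$ satisfies*

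$$
\|\hat\theta-\theta^0\|_2\le3\|\theta^0\|_1\le5q/\sqrt{\tau_{\min}} .
$$

**Proof of Theorems 1 and 2.** By Proposition 1 we may work on $\mathcal E$. Write $a_n=\sqrt{q(\log p)/n}=\lambda\sqrt q/C_\lambda$ and $c=\tau\tau_{\min}/9$.

Suppose $q\lambda<c$. Proposition 2 gives $\hat\theta_{S^c}=0$ and $\|\hat\theta-\theta^0\|_2\le Ma_n$ for every $M\ge3C_\lambda/(2\tau_{\min})$. If $\theta^0_{\min}\ge2Ma_n$, then no coordinate of $\hat\theta_S$ can vanish. This proves both theorems in this case, together with the assertion following (2).

Suppose $q\lambda\ge c$. The condition on $n$ reads $q^3\lambda^2<CC_\lambda^2/4$, so $q<q_0:=CC_\lambda^2/(4c^2)$. Hence $q/a_n=C_\lambda q^{3/2}/(q\lambda)\le C_\lambda q_0^{3/2}/c$. Take

$$
M>\max\Big\{M_0,\ \frac{5C_\lambda q_0^{3/2}}{c\sqrt{\tau_{\min}}}\Big\},
$$

a choice that also serves in the first case. Proposition 3 gives $\|\hat\theta-\theta^0\|_2\le3\|\theta^0\|_1\le Ma_n$, which is Theorem 1. It also gives $\theta^0_{\min}<2Ma_n$, so this case cannot occur under the hypothesis of Theorem 2. □

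## Appendix II: Proofs of Propositions

**Proof of Proposition 1:** By Hoeffding (1963), an average of $n$ independent variables with values in an interval of length $\ell$ differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2n\epsilon^2/\ell^2)$. The entry $W_{j,k}$ is the average over $i$ of

$$
x_{i,k}\{\psi'(z_{i,j}^{\mathsf T}\theta^0)-x_{i,j}\}+x_{i,j}\{\psi'(z_{i,k}^{\mathsf T}\theta^0)-x_{i,k}\}.
$$

These variables lie in $[-2,1]$, and they are centered by the conditional mean formula of Section 2. Each entry of $H$ is an average of variables in $[0,1/2]$, because $0<\psi''\le1/4$ and a pair contains two nodes. Since $n\epsilon^2\ge16\log p$, a union bound gives

$$
\mathrm P(\mathcal E^c)\le2Np^{-32/9}+2N^2p^{-128}\le p^{-14/9}+p^{-124}\le1/p.\qquad\square
$$

**Lemma 1** *[Bound on $\nabla L(\theta)-Q\delta$] Let $\theta=\theta^0+\delta$ satisfy $F(\theta)\le F(\theta^0)$ and $\|\delta\|_1\le\tau/6$. Then, on $\mathcal E$,*

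$$
\|\nabla L(\theta)-Q\delta\|_\infty\le\tau\lambda/2 .
$$

**Proof of Lemma 1:** We have $|\psi'''|=|1-2\psi'|\,\psi''\le\psi''$, so $\psi$ and $\psi\pm\psi'$ are convex. The entries of $z_{i,j}$ are 0 or 1, so both functions $L\pm\partial_eL$ are convex for every coordinate $e$. Each lies above its tangent plane at $\theta^0$, which says exactly that

$$
\|\nabla L(\theta)-W-H\delta\|_\infty\le L(\theta)-L(\theta^0)-W^{\mathsf T}\delta .
$$

The right side is at most $(\lambda+\epsilon)\|\delta\|_1$, because $F(\theta)\le F(\theta^0)$. On $\mathcal E$ we also have $\|W+(H-Q)\delta\|_\infty\le\epsilon+\epsilon\|\delta\|_1$. Therefore

$$
\|\nabla L(\theta)-Q\delta\|_\infty\le\epsilon+(\lambda+2\epsilon)\|\delta\|_1\le\frac{\tau\lambda}4+\frac{3\lambda}2\cdot\frac\tau6=\frac{\tau\lambda}2.\qquad\square
$$

**Proof of Proposition 2:** Let $\theta=\theta^0+\delta$ be any minimizer of $F$ over the ball $\mathcal B=\{\theta:\|\theta-\theta^0\|_1\le\tau/6\}$. By Lemma 1,

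$$
\nabla L(\theta)=Q\delta+r,\qquad\|r\|_\infty\le\tau\lambda/2. \tag{3}
$$

*No false edges.* Put $u=\|\delta_{S^c}\|_1$, and define $w$ by

$$
w_{S^c}=\delta_{S^c}=\theta_{S^c},\qquad w_S=-Q_{S,S}^{-1}Q_{S,S^c}\,\delta_{S^c}.
$$

The vector $Qw$ vanishes on $S$, and $\delta-w$ vanishes off $S$. Hence $w^{\mathsf T}Q\delta=w^{\mathsf T}Qw\ge0$. Transposing (B) gives $\|w_S\|_1\le(1-\tau)u$.

Let $0<t\le1$. Subtracting $tw$ from either $\delta$ or $\theta$ lowers the $\ell_1$ norm on $S^c$ by $tu$, and raises it on $S$ by at most $t(1-\tau)u$. Thus $\theta-tw$ stays in $\mathcal B$, and its penalty is smaller by at least $t\tau\lambda u$. Minimality forces $L(\theta-tw)-L(\theta)\ge t\tau\lambda u$. Dividing by $t$, letting $t\downarrow0$ and using (3), we get

$$
\tau\lambda u\le-w^{\mathsf T}\nabla L(\theta)\le-w^{\mathsf T}r\le(2-\tau)u\cdot\frac{\tau\lambda}2=\Big(1-\frac\tau2\Big)\tau\lambda u .
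$$

So $u=0$.

*Error bound.* The point $\theta-t\delta$ also lies in $\mathcal B$, and its penalty is larger by at most $t\lambda\|\delta\|_1$. The same limit gives $\delta^{\mathsf T}\nabla L(\theta)\le\lambda\|\delta\|_1$. Since $\delta$ is supported on $S$, condition (A) and (3) yield

$$
\tau_{\min}\|\delta\|_2^2\le\delta^{\mathsf T}Q\delta\le\tfrac32\lambda\|\delta\|_1\le\tfrac32\lambda\sqrt q\,\|\delta\|_2 ,
$$

which is the stated bound.

*Removing the ball.* By (2), $\|\delta\|_1\le3q\lambda/(2\tau_{\min})<\tau/6$. So every minimizer over $\mathcal B$ is interior, and by convexity it is a global minimizer. No global minimizer lies outside $\mathcal B$, since the segment joining it to $\theta$ would contain a minimizer on the boundary.

*Uniqueness.* If two minimizers differ by $v\ne0$, then $v$ is supported on $S$, and $v^{\mathsf T}Hv\ge(\tau_{\min}-q\epsilon)\|v\|_2^2>0$. Hence some $z_{i,j}^{\mathsf T}v$ is nonzero. Then $F$ is strictly convex on the segment between the two minimizers, a contradiction. □

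**Proof of Proposition 3:** Put $\delta=\hat\theta-\theta^0$. Convexity of $L$ and the inequality $F(\hat\theta)\le F(\theta^0)$ give

$$
-\tfrac14\lambda\|\delta\|_1\le W^{\mathsf T}\delta\le L(\hat\theta)-L(\theta^0)\le\lambda(\|\theta^0\|_1-\|\hat\theta\|_1)\le\lambda(2\|\theta^0\|_1-\|\delta\|_1).
$$

Hence $\|\delta\|_2\le\|\delta\|_1\le3\|\theta^0\|_1$. Next, $t^2\psi''(t)=t^2/(2+2\cosh t)\le1$, and at most $2q$ nodes meet an edge. So (A) gives

$$
\tau_{\min}\|\theta^0\|_2^2\le\theta^{0\mathsf T}Q\theta^0=\sum_{j=1}^p\mathrm E\big[(z_{1,j}^{\mathsf T}\theta^0)^2\,\psi''(z_{1,j}^{\mathsf T}\theta^0)\big]\le2q .
$$

Therefore $3\|\theta^0\|_1\le3\sqrt q\,\|\theta^0\|_2\le5q/\sqrt{\tau_{\min}}$. □
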